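# Multiple Testing with Private $e$-values and No Trusted Curator: Sharp Boundaries and Optimal Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the power lost when $K$ independent studies test the same $m$ hypotheses under Gaussian differential privacy ($\mu$-GDP) and no curator may pool their data. Let $\Delta$ be the sensitivity of the test statistics and put $N=m\Delta^2/\mu^2$. For Gaussian statistics with $k$ sparse signals, a trusted curator attains the non-private signal boundary $\sqrt{2\log(m/k)/K}$. We prove that without one, the boundary over all interactive protocols is $\sqrt{2\log N}-\sqrt{2\log K}$, up to an additive $o(1)$ as $K$ grows. If the studies can reveal noisy products of $e$-values without revealing the factors, the boundary is unchanged until $K=N^{1/4}$ and equals $\sqrt{\log(N/K^2)}$ beyond that point. For fixed $K$ we find the exact limiting minimax risk, with and without interaction. For general regular statistics, the required number of studies is determined by the power curve of a single study. All of these limits are attained by products of private $e$-values that control the false discovery rate in finite samples under arbitrary dependence between hypotheses.

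## 1 Introduction

Many discoveries in large-scale inference come from consortia. An association too weak to be detected in any one cohort becomes visible when $K$ cohorts are combined, because pooling multiplies its $z$-score by $\sqrt K$. Cohorts often cannot share their records, and even their summary statistics can disclose who took part (Homer et al., 2008). Gaussian differential privacy (Dong et al., 2022) gives a precise standard for what each cohort may release.

$e$-values suit this setting. They can be multiplied across independent studies (Vovk and Wang, 2021), and they give false discovery rate (FDR) control under any dependence between hypotheses (Wang and Ramdas, 2022). Kuang, Gang and Xia (2026) developed two tools for $\mu$-GDP $e$-values. The first, motivated by the absence of a trusted curator, multiplies $e$-values privatized at separate sites. Their Theorem 5 shows that the product is more private than its factors. The second is a peeling algorithm that spends the privacy budget only on the most promising hypotheses.

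Peeling, however, needs someone who sees the combined evidence and knows which hypotheses are promising. Can a consortium obtain the benefits of both tools, perhaps through many rounds of communication? We show that it cannot, and we determine what it can achieve. Without a curator, a signal is discoverable essentially only if it reaches the short list that at least one site can afford to publish on its own.

### 1.1 Related Work

Private $e$-values for one hypothesis are studied by Csillag and Mesquita (2026) and Jacobsen et al. (2026). The multiple testing procedures of Dwork et al. (2021), Xia and Cai (2023) and Kuang et al. (2026) assume one curator. See also Gu and Cai (2026) on private support recovery. The non-private boundary for multiple testing is due to Arias-Castro and Chen (2017) and Abraham et al. (2024).

Decentralized privacy is known to have a cost polynomial in the dimension. This was shown for one record per site by Ullman (2018), Duchi and Rogers (2019) and Butucea et al. (2020), and for federated sparse estimation by Zhang et al. (2024). Cheu and Ullman (2021) and Asi et al. (2026) study selection under intermediate forms of trust. We treat large sites and the whole range of signals from faint to detectable at a single site. To our knowledge, no sharp boundary was known in this range.

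The closest results concern limited communication. Amiraz et al. (2022) analyze voting schemes in which each machine reports its largest coordinates. They show that about $m^{(1-\sqrt r)^2}$ machines suffice for signals of size $\sqrt{2r\log m}$. Our decentralized protocol is a private $e$-value version of such voting, and our lower bound also supplies a converse for that exponent. Its proof follows the cut-and-paste method of Jayram (2009) and Braverman et al. (2016). We truncate the likelihood ratio at the extreme value of the $K$ sites and keep the truncated mass as the leading term, which yields the exact risk. Cut-and-paste does not apply when only products are revealed, and that case needs a different argument.

### 1.2 Our Contributions

1. **Lower bounds for interactive protocols.** We prove finite-sample lower bounds for all decentralized protocols, including those that use raw records. We also prove them for adaptive protocols built from noisy products of $e$-values.

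2. **Optimal private $e$-values.** One screening map gives one-round protocols for both settings, with exact $\mu$-GDP and finite-sample FDR control.

3. **Sharp boundaries.** We characterize the required number of sites for regular statistics, and we locate the Gaussian boundaries to within $o(1)$. For a per-site signal $\sqrt{2r\log N}$, the required numbers are as follows, up to factors $N^{o(1)}$.

| Model | $0<r\le 1/4$ | $1/4\le r<1$ |
|---|---|---|
| Trusted curator | $1$ | $1$ |
| Only products revealed | $N^{1/2-r}$ | $N^{(1-\sqrt r)^2}$ |
| All messages revealed | $N^{(1-\sqrt r)^2}$ | $N^{(1-\sqrt r)^2}$ |

4. **The exact value of interaction.** For fixed $K$, a discovery round followed by a replication round is asymptotically minimax among all interactive protocols. We also compute the risk of the best one-round protocol.

### 1.3 Organization

Section 2 defines the problem and the models of trust. Section 3 gives the lower bounds, and Section 4 gives the protocols. Section 5 derives the sharp boundaries, and Section 6 discusses their scope. Proofs are in the Supplementary Material.

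## 2 Preliminaries

### 2.1 Differential Privacy Framework

A mechanism is $\mu$-GDP if its output laws on any two neighboring inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use three facts from Dong et al. (2022).

- GDP is preserved by post-processing. The adaptive composition of a $\mu_1$-GDP and a $\mu_2$-GDP mechanism is $(\mu_1^2+\mu_2^2)^{1/2}$-GDP.
- Adding $\mathcal N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity at most $\mu\sigma$ is $\mu$-GDP.
- Inputs joined by $g$ neighboring steps satisfy the $g\mu$-GDP bound. The Kullback–Leibler divergence between their output laws is therefore at most $g^2\mu^2/2$.

We write $\Phi$ for the standard normal distribution function.

### 2.2 $e$-values and the Testing Problem

An $e$-value is a nonnegative statistic whose null expectation is at most one. Given $m$ $e$-values, the e-BH procedure finds the largest $d$ such that $d$ of them are at least $m/(\alpha d)$, and rejects those hypotheses. Its FDR is at most $\alpha$ under arbitrary dependence (Wang and Ramdas, 2022).

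There are $K$ sites with independent datasets. Site $j$ computes scores $X_j=(X_{j1},\dots,X_{jm})$, such as log $e$-values or $z$-scores, each with sensitivity $\Delta$. Define
$$
L=\log m,\qquad s=\mu^2/\Delta^2,\qquad N=m/s .
$$
Thus $s$ is the number of scores that one site can release with noise of unit variance.

To study power, we use the following model. Site $j$ holds a data block $U_{ji}$ for each hypothesis $i$, and all blocks are independent. A block has law $Q$ if $i$ belongs to an unknown set $S$ of $k$ signals, and law $P$ otherwise, where $Q\ll P$. We consider two versions.

- In the **score model**, $U_{ji}=X_{ji}$. Two inputs in $(\mathbb R^m)^K$ are neighbors if they differ at one site, by at most $\Delta$ in every coordinate. This describes methods that use only the scores and their sensitivity, and it is our default.
- In the **record model**, each site holds an $n\times m$ array of independent entries, and $U_{ji}$ is its $i$th column. Neighbors differ in one row at one site.

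For a rejection set $\hat S$, the average power is $\mathrm{AP}=\mathbb E|\hat S\cap S|/k$. The risk is
$$
\mathrm{Risk}=\max_{|S|=k}\{\mathrm{FDR}+1-\mathrm{AP}\}.
$$

### 2.3 Models of Trust

A **trusted curator** sees all the data and releases a $\mu$-GDP output. In the other two models, $\hat S$ is a function of a public transcript $\Pi$, which includes any shared randomness.

In a **decentralized protocol**, the sites post public messages over any finite number of rounds. A message may depend on the sender's data, its private randomness and all earlier messages. The whole transcript must be $\mu$-GDP. The only structural property we use is the standard one: with respect to a fixed measure, the transcript has a density of the form
$$
\prod_{j=1}^K \omega_j(\pi,U_j),\qquad U_j=(U_{j1},\dots,U_{jm}).\tag{1}
$$

The canonical private $e$-value of Kuang et al. (2026) is $Ee^{-\xi}$ with Gaussian $\xi$. Revealing only a product of such $e$-values amounts to revealing a sum with Gaussian noise. An **aggregated protocol** repeats this operation adaptively, finitely many times. In round $\nu$ it uses the public history to choose maps $f_{\nu j}$ from $\mathbb R^m$ to a common Euclidean space, and it reveals
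$$
\sum_{j=1}^K f_{\nu j}(X_j)+Z_\nu,\qquad Z_\nu\sim\mathcal N(0,I).
$$
The maps must satisfy $\|f_{\nu j}(x)-f_{\nu j}(x')\|_2\le c_{\nu j}\|x-x'\|_\infty$, with $\sum_\nu c_{\nu j}^2\le s$ for every site and every history. This is the GDP budget for these releases. Logarithms of powers, products, mixtures and truncations of $e$-values are all Lipschitz in the log $e$-values.

We write $\mathrm{Risk}^*_{\rm dec}$ and $\mathrm{Risk}^*_{\rm agg}$ for the infimum of the risk over the two classes.

## 3 Limits of Private Evidence Aggregation

### 3.1 Decentralized Protocols

Privacy limits the information that a site can disclose, and the $m$ hypotheses must share this amount. Let $X_1'$ be an independent copy of $X_1$, and set
$$
J=\begin{cases}\dfrac s2\displaystyle\max_{|S|\le k}\mathbb E\big(1+\|X_1-X_1'\|_\infty\big)^2&\text{in the score model with }\Delta\le1,\\[2mm] n\mu^2/2&\text{in the record model.}\end{cases}
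$$

**Lemma 1.** *For every decentralized protocol, every site $j$ and every fixed $S$ with $|S|\le k$, we have $\sum_{i}I(U_{ji};\Pi)\le J$.*

For the rest of this section, assume $k\le m/2$. Fix a set $G$ of block values and a number $M$ such that
$$
q=Q(G)>0,\qquad dQ/dP\le M\ \text{ on }G .
$$
One should think of $G$ as the event that a signal looks unremarkable at a given site.

**Theorem 1.** *Every decentralized protocol satisfies*
$$
\mathrm{Risk}\ \ge\ q^K-3\sqrt{KMJ/m}-3\sqrt{k/m}.
$$

The leading term is the probability that a signal looks unremarkable at every site. Such signals are lost, however strong their pooled evidence is.

**Remark 1.** Privacy enters only through Lemma 1. The theorem therefore also holds for non-private protocols in which each site posts at most $J/\log2$ bits.

### 3.2 Aggregated Protocols

We say that $P$ has Poincaré constant $C_P$ if $\mathrm{Var}_P(g)\le C_P\,\mathbb E_P[(g')^2]$ for all Lipschitz $g$. The standard normal law has $C_P=1$. Put $V=\int_G(dQ/dP)^2\,dP$.

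**Theorem 2.** *Suppose that $P$ and $Q$ have Lebesgue densities and that $P$ has Poincaré constant $C_P$. Every aggregated protocol satisfies*
$$
\mathrm{Risk}\ \ge\ q^K-8\sqrt{C_P(KM+K^2V)/N}-3\sqrt{k/m}.
$$

The new term $K^2V$ measures the benefit of aggregation: small contributions from the sites add up before they meet a single draw of noise.

## 4 A Private Screening Algorithm for $e$-values

### 4.1 The Screening Map

Fix a threshold $t$, a list size $\ell<m$ and a width $w>0$. Let $x_{(\ell+1)}$ be the $(\ell+1)$th largest entry of $x\in\mathbb R^m$, and define
$$
F_i(x)=\min\Big\{1,\ \frac{\big(x_i-\max\{t,x_{(\ell+1)}\}\big)_+}{w}\Big\},\qquad \sigma=\frac{\sqrt{8\ell/s}}{w}.
$$
The vector $F(x)$ has at most $\ell$ nonzero entries on every input, so its sensitivity does not depend on $m$. Subtracting an order statistic in this way is a known device for private histograms (Lebeda and Retschmeier, 2025).

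### 4.2 Two Protocols

Let $u$ be an upper bound on the null probability that a score exceeds $t$. For log $e$-values, $u=e^{-t}$ is always valid. All noise variables below are independent.

**Algorithm 1 (Decentralized screening).**

1. Set $v=u+\Phi(-1/(2\sigma))$.
2. Site $j$ publishes $B_{ji}=\mathbf 1\{F_i(X_j)+\sigma Z_{ji}>1/2\}$ for all $i$, where $Z_{ji}\sim\mathcal N(0,1)$.
3. Apply e-BH to $E_i=\prod_{j=1}^K\big(1-\frac1K+\frac{B_{ji}}{Kv}\big)$.

**Algorithm 2 (Aggregated screening, with parameter $\lambda>0$).**

1. Site $j$ draws $\xi_{ji}\sim\mathcal N\big(\lambda^2\sigma^2/(2K),\lambda^2\sigma^2/K\big)$ for all $i$.
2. It forms $E_{ji}=\exp\{\lambda F_i(X_j)-u(e^\lambda-1)\}\,e^{-\xi_{ji}}$.
3. Only the products $E_i=\prod_jE_{ji}$ are revealed. Apply e-BH to them.

**Proposition 1.** *Both algorithms are $\mu$-GDP. The first is a decentralized protocol and the second is an aggregated protocol. Suppose the sites are independent and $\mathbb P(X_{ji}>t)\le u$ for every site $j$ and null $i$. Then each $E_i$ is an $e$-value and $\mathrm{FDR}\le\alpha$, under arbitrary dependence between hypotheses.*

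### 4.3 Power

From now on $m\to\infty$, and all other parameters may depend on $m$.

**Assumption 1.** For a fixed $\delta>0$,
$$
\Delta\le1,\qquad L^7\le s\le m^{1-\delta},\qquad K\le N^{1-\delta},\qquad 1\le k\le Ks/L^7 .
$$

**Assumption 2.** The laws $P$ and $Q$ have Lebesgue densities, and $dQ/dP$ is nondecreasing. For a fixed $c_0\ge1$:

- (i) $P$ has Poincaré constant at most $c_0$.
- (ii) $J\le sL^{c_0}$.
- (iii) Under each of $P$ and $Q$, we have $\Pr(X>t+1/L)\ge\Pr(X>t)/c_0$ whenever $\Pr(X>t)\ge1/m$.

For large $m$, Assumption 2 holds for $P=\mathcal N(0,1)$ and $Q=\mathcal N(a,1)$, uniformly in $a\ge0$. In that case $J=O(sL)$, and the hazard rates in (iii) are $O(\sqrt L)$.

Given $u$ and $t_0$ with $P(X>t_0)\le u$, we tune the algorithms by
$$
w=1/L,\qquad \ell=\lceil Lmu\rceil,\qquad t=\min\{t'\ge t_0:\ kQ(X>t')\le mu\}.\tag{2}
$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\alpha\ge1/L$. Let $p_0=Q(X>t_0+1/L)$.*

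*(a) If $u=1/(NL^6)$ and $Kp_0\to\infty$, then $\mathrm{AP}\to1$ for Algorithm 1. The same holds for Algorithm 2 with $\lambda=\log\{1/(Ku)\}$.*

*(b) If $1/N\le u\le N^{-\delta}$, $K\le\sqrt N$ and $Kp_0\ge L^3\sqrt{Nu}$, then $\mathrm{AP}\to1$ for Algorithm 2 with $\lambda=1/\sigma$.*

In each case, the choice $\alpha=1/L$ gives $\mathrm{Risk}\to0$.

## 5 Sharp Boundaries

### 5.1 General Scores

Let $R(u)$ be the power of the level-$u$ test that rejects for large values of one score at one site. Define
$$
K_{\rm dec}=\frac1{R(1/N)},\qquad K_{\rm agg}=\min_{1/N\le u\le1}\frac{\sqrt{Nu}}{R(u)} .
$$

**Theorem 3.** *Under Assumptions 1 and 2, the following hold with $c=c_0+7$.*

*(a) If $K\le L^{-c}K_{\rm dec}$, then $\mathrm{Risk}^*_{\rm dec}\to1$. If $K\ge L^cK_{\rm dec}$, then $\mathrm{Risk}^*_{\rm dec}\to0$.*

*(b) Suppose $K\le N^{1/2-\delta}$. If $K\le L^{-c}K_{\rm agg}$, then $\mathrm{Risk}^*_{\rm agg}\to1$. If $K\ge L^cK_{\rm agg}$, then $\mathrm{Risk}^*_{\rm agg}\to0$.*

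The quantity $R(1/N)$ is roughly the chance that a signal outranks all but $s$ nulls at a given site. Part (a) says that the consortium must be large enough for this to happen somewhere.

### 5.2 Gaussian Scores

For the rest of the section, let $P=\mathcal N(0,1)$ and $Q=\mathcal N(a,1)$ with $a\ge0$, and let Assumption 1 hold. In this range, privacy does not move the boundary for a trusted curator.

**Proposition 3.** *If $\sqrt Ka-\sqrt{2\log(m/k)}\to\infty$, a trusted curator can achieve $\mathrm{Risk}\to0$. If this difference tends to $-\infty$, every procedure has $\liminf\mathrm{Risk}\ge1$, even without privacy.*

The losses below are therefore due to the absence of a curator. Define
$$
a_{\rm dec}=\sqrt{2\log N}-\sqrt{2\log K},\qquad
a_{\rm agg}=\begin{cases}a_{\rm dec},&K\le N^{1/4},\\ \sqrt{\log(N/K^2)},&N^{1/4}<K<N^{1/2}.\end{cases}
$$

**Theorem 4.** *Let $K\to\infty$ and fix $\varepsilon>0$.*

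*(a) If $a\le a_{\rm dec}-\varepsilon$, then $\mathrm{Risk}^*_{\rm dec}\to1$. If $a\ge a_{\rm dec}+\varepsilon$, Algorithm 1 achieves $\mathrm{Risk}\to0$.*

*(b) Suppose $K\le N^{1/2-\delta}$. If $a\le a_{\rm agg}-\varepsilon$, then $\mathrm{Risk}^*_{\rm agg}\to1$. If $a\ge a_{\rm agg}+\varepsilon$, Algorithm 2 achieves $\mathrm{Risk}\to0$.*

With a curator, the required signal is divided by $\sqrt K$. Without one, it is only reduced by $\sqrt{2\log K}$. The privacy amplification of products does not move this boundary until there are $N^{1/4}$ sites.

**Remark 2.** The curve $a_{\rm agg}$ coincides with the boundary of Ingster (1997) and Donoho and Jin (2004) for detecting $K$ shifted means among $N$ observations. The curve $a_{\rm dec}$ is the boundary of the maximum test in that problem.

**Remark 3.** When $k\le s/L^6$, the rule (2) gives $t=t_0$. The protocols in Theorem 4 then need no knowledge of $a$ or $k$. The same proof covers unequal signal means that are all at least $a$.

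### 5.3 A Fixed Number of Sites

Call a decentralized protocol one-round if each site posts a single message that depends only on its own data and on private and shared randomness.

**Theorem 5.** *Fix $K\ge2$ and $b\in\mathbb R$. Suppose $a=\sqrt{2\log N}+b+o(1)$ and $\log(m/k)/\log N\to\rho<K$.*

*(a) $\mathrm{Risk}^*_{\rm dec}\to\Phi(-b)^K$, and a two-round protocol attains this limit.*

*(b) If $\rho$ is not an integer, the minimax risk over one-round protocols tends to $\mathbb P\{\mathrm{Bin}(K,\Phi(b))<\rho\}$. Algorithm 1 attains this limit.*

In the two-round protocol, each site first nominates a short list. All sites then release canonical private $e$-values for the nominated hypotheses. With this replication step, one nomination is enough. Without it, a signal needs more than $\rho$ nominations.

### 5.4 Access to Raw Records

The decentralized limits are not caused by reducing the data to scores.

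**Corollary 1.** *Consider the record model with $\mathcal N(0,1)$ null entries and $\mathcal N(a/\sqrt n,1)$ signal entries. Suppose $n\le m^{O(1)}$ and $0\le a\le L/2$, and let Assumption 1 hold with $\Delta=2L/\sqrt n$. Then Theorems 4(a) and 5 hold over all decentralized protocols on the raw records. In their conclusions, $N$ may be replaced by $m/(n\mu^2)$.*

## 6 Discussion

Multiplying $e$-values and concentrating the privacy budget are each effective, but their gains cannot be fully combined without trust. A signal that a curator finds with a bounded number of studies can require polynomially many studies without one. Short local lists, followed by replication when there are few sites, achieve everything that is asymptotically possible with public messages.

The results have three limitations. First, the power statements assume independent hypotheses, although privacy and FDR control do not. Second, the logarithmic factors in the tuning are chosen for the proofs and are not recommendations for a particular sample size. Third, the lower bounds are information-theoretic and do not cover cryptographic protocols that emulate a curator.

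Theorem 2 concerns Lipschitz functions of the scores. Whether $a_{\rm agg}$ remains the boundary for adaptive noisy sums of arbitrary functions of the raw records is left open.

---

# Supplementary Material

## A Technical Proofs

If $\psi$ and $\psi'$ are the square roots of two probability densities, we use the standard inequalities $\mathrm{TV}\le\|\psi-\psi'\|$ and $\|\psi-\psi'\|^2\le\mathrm{KL}$, where the norm is that of $L^2$. In asymptotic arguments, inequalities are asserted for all large $m$. The empty rejection set has risk one, so every minimax risk is at most one.

### A.1 Proof of Lemma 1

The blocks of site $j$ are independent, so $\sum_iI(U_{ji};\Pi)\le I(U_j;\Pi)$.

In the score model, $X_j$ and an independent copy $X_j'$ are joined by
$$
\lceil\|X_j-X_j'\|_\infty/\Delta\rceil\le(1+\|X_j-X_j'\|_\infty)/\Delta
$$
neighboring steps. By convexity, $I(X_j;\Pi)$ is at most the expected divergence between the transcript laws at $X_j$ and at $X_j'$, with the other sites held fixed. Group privacy bounds this by $J$.

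In the record model, the rows are independent. Hence $I(U_j;\Pi)$ is at most the sum, over rows, of the information between $\Pi$ and that row given the other rows. Each term is at most $\mu^2/2$ by the same convexity argument, as in Bun and Steinke (2016, Theorem 1.10). ∎

### A.2 Reduction to One Hypothesis

Let $S^\circ$ be a uniformly random set of size $k-1$, and let $i$ be uniform outside $S^\circ$. We write $\operatorname{avg}$ for expectation over $(S^\circ,i)$. There are at least $m/2$ choices of $i$.

Let $\mathbb P_S$ be the transcript law when the signal set is $S$. Let $\mathbb P^G_{S^\circ,i}$ be the law when the signal set is $S^\circ$, except that all $K$ blocks of hypothesis $i$ have law $Q(\cdot\mid G)$. For $\Gamma\ge1$, put $\tilde S=\hat S$ if $|\hat S|\le\Gamma k$, and $\tilde S=\emptyset$ otherwise.

**Lemma A.1.** *Every procedure satisfies*
$$
\mathrm{Risk}\ge\operatorname{avg}\mathbb P_{S^\circ\cup\{i\}}(i\notin\tilde S)-\frac1\Gamma,\qquad \operatorname{avg}\mathbb P_{S^\circ}(i\in\tilde S)\le\frac{2\Gamma k}m,\tag{3}
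$$
*and consequently*
$$
\mathrm{Risk}\ge q^K-q^K\operatorname{avg}\mathrm{TV}(\mathbb P_{S^\circ},\mathbb P^G_{S^\circ,i})-3\sqrt{k/m}.\tag{4}
$$

*Proof.* If $|\hat S|>\Gamma k$, the false discovery proportion is at least $1-1/\Gamma$. In all cases, therefore, the false discovery proportion plus $|S\setminus\hat S|/k$ is at least $|S\setminus\tilde S|/k-1/\Gamma$. Given $S=S^\circ\cup\{i\}$, the index $i$ is uniform on $S$. This proves the first inequality in (3). The second follows from $|\tilde S|\le\Gamma k$.

All $K$ blocks of a signal lie in $G$ with probability $q^K$. Hence
$$
\mathbb P_{S^\circ\cup\{i\}}(i\notin\tilde S)\ge q^K\big\{1-\mathbb P_{S^\circ}(i\in\tilde S)-\mathrm{TV}(\mathbb P_{S^\circ},\mathbb P^G_{S^\circ,i})\big\}.
$$
Taking $\Gamma=\sqrt{m/k}$ gives (4). ∎

### A.3 Proof of Theorem 1

Fix $(S^\circ,i)$. For a set $C$ of sites, let $\psi_C^2$ be the transcript density when the blocks of hypothesis $i$ have law $Q(\cdot\mid G)$ at the sites in $C$ and law $P$ elsewhere. All other blocks follow the signal set $S^\circ$. Expectations and informations below are computed under $S^\circ$.

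*Step 1: changing one site.* Let $g=dQ(\cdot\mid G)/dP$, so that $g\le M/q$. Let $r_\Pi$ be the posterior density of $U_{ji}$ given $\Pi$, with respect to $P$. Then
$$
\psi_{\{j\}}^2/\psi_\emptyset^2=\int g\,r_\Pi\,dP,\qquad \int g\,dP=1 .
$$
The triangle inequality in $L^2(g\,dP)$ gives
$$
\Big(\frac{\psi_{\{j\}}}{\psi_\emptyset}-1\Big)^2\le\int g\,(\sqrt{r_\Pi}-1)^2dP\le\frac Mq\int r_\Pi\log r_\Pi\,dP .
$$
Taking expectations,
$$
\|\psi_{\{j\}}-\psi_\emptyset\|^2\le\frac Mq\,I(U_{ji};\Pi).\tag{5}
$$

*Step 2: changing all sites.* This step is the argument of Jayram (2009). Add silent sites so that their total number $K'$ is a power of two. By (1) and the independence of the sites, disjoint sets $C$ and $C'$ satisfy $\psi_C\psi_{C'}=\psi_{C\cup C'}\psi_\emptyset$. All these functions have norm one, so
$$
\|\psi_C-\psi_{C'}\|=\|\psi_{C\cup C'}-\psi_\emptyset\|.
$$

Let $e_d$ be the mean of $\|\psi_C-\psi_\emptyset\|^2$ over sets of size $d$. For $d=1,2,4,\dots,K'/2$, partition the sites at random into $h=K'/d$ sets $C_1,\dots,C_h$ of size $d$. Any vectors $z_1,\dots,z_h$ in a Hilbert space satisfy
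$$
\sum_{l<l'}\|z_l-z_{l'}\|^2\le h\sum_l\|z_l\|^2 .
$$
Apply this with $z_l=\psi_{C_l}-\psi_\emptyset$ and take expectations. The result is $e_{2d}\le2e_d/(1-1/h)$. Since $\prod_{l\ge1}(1-2^{-l})>1/4$, iteration gives
$$
\|\psi_{\{1,\dots,K\}}-\psi_\emptyset\|^2=e_{K'}\le4K'e_1=4\sum_{j=1}^K\|\psi_{\{j\}}-\psi_\emptyset\|^2 .
$$

*Step 3: averaging.* Lemma 1 gives $\operatorname{avg}I(U_{ji};\Pi)\le2J/m$. By (5) and Jensen's inequality,
$$
\operatorname{avg}\mathrm{TV}(\mathbb P_{S^\circ},\mathbb P^G_{S^\circ,i})\le\sqrt{8KMJ/(qm)} .
$$
Substitute this in (4) and use $q^{K-1/2}\le1$. ∎

### A.4 Proof of Theorem 2

We first compare the distance between two adaptive Gaussian experiments with the accumulated difference of their means. This is an elementary form of the Hellinger-process inequalities in Jacod and Shiryaev (2003).

**Lemma A.2.** *Under each of two laws $\mathbb P$ and $\mathbb P'$, let $Y_1,\dots,Y_T$ be conditionally Gaussian given the past, with identity covariance. Let $d_\nu$ be the difference of the two conditional means of $Y_\nu$, as a function of the past. Put*
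$$
W=\sum_\nu\|d_\nu\|_2^2,\qquad \kappa=\mathbb E_{\mathbb P}\min(1,W).
$$
*If $\psi$ and $\psi'$ are the square-root densities, then*
$$
\kappa\le13\|\psi-\psi'\|^2,\qquad \mathrm{TV}(\mathbb P,\mathbb P')\le\tfrac32\sqrt\kappa .
$$

*Proof.* Let $\Lambda_\nu$ be the likelihood ratio $d\mathbb P'/d\mathbb P$ of the first $\nu$ observations. Under $\mathbb P$,
$$
\mathbb E\big[\sqrt{\Lambda_\nu}\mid\text{past}\big]=\sqrt{\Lambda_{\nu-1}}\,e^{-\|d_\nu\|_2^2/8}.
$$
Therefore
$$
\|\psi-\psi'\|^2=2\big(1-\mathbb E\sqrt{\Lambda_T}\big)=\mathbb E\sum_\nu2\sqrt{\Lambda_{\nu-1}}\big(1-e^{-\|d_\nu\|_2^2/8}\big).
$$
On the event $\min_\nu\Lambda_\nu\ge1/4$, the sum is at least $1-e^{-W/8}\ge\min(1,W)/9$. The process $(1-\sqrt{\Lambda_\nu})^2$ is a submartingale. By Doob's inequality, the complementary event has probability at most $4\|\psi-\psi'\|^2$. This proves the first bound.

For the second bound, let $\mathbb P''$ use the conditional mean of $\mathbb P'$ in round $\nu$ if $\sum_{\nu'\le\nu}\|d_{\nu'}\|_2^2\le1$, and that of $\mathbb P$ otherwise. This condition depends only on the past. Then $\mathrm{KL}(\mathbb P\|\mathbb P'')\le\kappa/2$, and the densities of $\mathbb P''$ and $\mathbb P'$ agree on $\{W\le1\}$. By Pinsker's inequality,
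$$
\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P(W>1)+\mathrm{TV}(\mathbb P,\mathbb P'')\le\kappa+\tfrac12\sqrt\kappa\le\tfrac32\sqrt\kappa .\qquad∎
$$

The lemma and its proof are unchanged if the observations are preceded by shared randomness. We now prove the theorem. Fix $S^\circ$, and let $X$ be the array of scores under $S^\circ$.

*Step 1: a typical null score has little influence.* Let $\psi(x)$ be the square-root density of the transcript on input $x$. If $x$ and $x'$ differ only at site $j$, the chain rule and the budget give
$$
\|\psi(x)-\psi(x')\|^2\le\mathrm{KL}\le\frac s2\|x_j-x_j'\|_\infty^2 .
$$
By Rademacher's theorem for maps into a Hilbert space, $\psi$ is differentiable in $x_j$ almost everywhere. At such points, $\|\sum_i\epsilon_i\partial_{ji}\psi\|^2\le s/2$ for all signs $\epsilon_i$. Averaging over the signs gives $\sum_i\|\partial_{ji}\psi\|^2\le s/2$.

Let $X^{ji}$ be $X$ with the entry $(j,i)$ resampled from $P$. Apply the Poincaré inequality to each coordinate of $\psi$ in an orthonormal basis. This yields
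$$
\sum_{i\notin S^\circ}\mathbb E\|\psi(X)-\psi(X^{ji})\|^2\le C_Ps .\tag{6}
$$

*Step 2: influence along the null transcript.* Fix $i\notin S^\circ$, and generate $\Pi$ from $X$. Let $X_j^{i\to z}$ be $X_j$ with its $i$th entry replaced by $z$. Using the maps selected along $\Pi$, define the concatenated vector
$$
D_j(z)=\big(f_{\nu j}(X_j^{i\to z})-f_{\nu j}(X_j)\big)_\nu ,
$$
and put
$$
\gamma_j=\int\min\{1,\|D_j(z)\|_2^2\}\,P(dz).
$$
Apply the first bound of Lemma A.2 conditionally on $(X,z)$. It gives $\mathbb E\gamma_j\le13\,\mathbb E\|\psi(X)-\psi(X^{ji})\|^2$. By (6),
$$
\operatorname{avg}\sum_j\mathbb E\gamma_j\le26\,C_PK/N .\tag{7}
$$

*Step 3: planting the signal at all sites.* Draw $\zeta_1,\dots,\zeta_K$ independently from $Q(\cdot\mid G)$, independently of $(X,\Pi)$. Let $X^*$ be $X$ with $X_{ji}$ replaced by $\zeta_j$ for every $j$.

Each release is a sum over sites. For the inputs $X$ and $X^*$, the quantity $W$ of Lemma A.2 is therefore $\|\sum_jD_j(\zeta_j)\|_2^2$. Hence
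$$
\min(1,\sqrt W)\le\sum_j\eta_j,\qquad \eta_j=\min\{1,\|D_j(\zeta_j)\|_2\}.
$$
Given $(X,\Pi)$, the $\eta_j$ are independent. A change of measure and the Cauchy–Schwarz inequality give
$$
\mathbb E[\eta_j^2\mid X,\Pi]\le\frac Mq\gamma_j,\qquad \mathbb E[\eta_j\mid X,\Pi]\le\frac{\sqrt{V\gamma_j}}q .
$$
It follows that
$$
\mathbb E\min(1,W)\le\frac{M+KV}{q^2}\sum_j\mathbb E\gamma_j .
$$

The transcript generated from $X^*$ has law $\mathbb P^G_{S^\circ,i}$. Combine the convexity of total variation, the second bound of Lemma A.2, Jensen's inequality and (7):
$$
\operatorname{avg}\mathrm{TV}(\mathbb P_{S^\circ},\mathbb P^G_{S^\circ,i})\le\frac{3}{2q}\sqrt{26\,C_P(KM+K^2V)/N}.
$$
Since $\frac32\sqrt{26}<8$ and $q^{K-1}\le1$, the theorem follows from (4). ∎

### A.5 Proof of Proposition 1

Order statistics are $1$-Lipschitz in the sup norm, so each $F_i$ is $(2/w)$-Lipschitz. The vector $F(x)-F(x')$ has at most $2\ell$ nonzero entries. Hence
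$$
\|F(x)-F(x')\|_2\le\frac{\sqrt{8\ell}}w\|x-x'\|_\infty=\sigma\sqrt s\,\|x-x'\|_\infty .
$$
The Euclidean sensitivity of $F$ is thus at most $\mu\sigma$. Algorithm 1 post-processes a Gaussian mechanism at each site, and neighboring inputs differ at only one site. It is therefore $\mu$-GDP.

In Algorithm 2,
$$
\log E_i=\lambda\Big(\sum_jF_i(X_j)+\sigma Z_i\Big)-\frac{\lambda^2\sigma^2}2-Ku(e^\lambda-1),\tag{8}
$$
with independent standard normal $Z_i$. Revealing these values is equivalent to one aggregated round with $f_{1j}=F/\sigma$, and it is $\mu$-GDP.

If $F_i(X_j)>0$, then $X_{ji}>t$. For a null $i$, it follows that
$$
\mathbb EB_{ji}\le v,\qquad \mathbb Ee^{\lambda F_i(X_j)}\le1+u(e^\lambda-1)\le e^{u(e^\lambda-1)} .
$$
Also $\mathbb Ee^{-\xi_{ji}}=1$. In both algorithms, $E_i$ is therefore a product of independent nonnegative factors with means at most one. The e-BH guarantee completes the proof. ∎

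### A.6 Proof of Proposition 2

In both cases $u\ge1/(NL^6)$. Hence $u\ge1/m$ and $\ell\ge s/L^5\ge L^2$. Also $\ell<m$.

*The threshold.* Put $p=Q(X>t+w)$. If $t=t_0$, then $p=p_0$. Otherwise $Q(X>t)=mu/k\ge1/m$, and Assumptions 1 and 2(iii) give
$$
Kp\ge\frac{Kmu}{c_0k}\ge\frac{L^7Nu}{c_0}.
$$
In either case, $p$ satisfies the condition imposed on $p_0$.

*The lists do not overflow.* At each site, the number of scores above $t$ is a sum of independent indicators with mean at most $2mu\le\ell/6$. By the Chernoff bound, it exceeds $\ell$ with probability at most $2^{-\ell}$. Since $K\le m$, with probability tending to one no site has more than $\ell$ scores above $t$. On this event, $F_i(X_j)=1$ whenever $X_{ji}>t+w$.

Fix a signal $i$, and let $H\sim\mathrm{Bin}(K,p)$ count the sites with $X_{ji}>t+w$. Because $m/\alpha\le e^{2L}$, it suffices to show that $\log E_i\ge2L$ with probability tending to one.

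*(a)* Here $\sigma^2\le16/L^3$, so $\Phi(-1/(2\sigma))\le e^{-L^3/128}$. Thus $v\le2u$, and with probability tending to one, $|\sigma Z_{ji}|<1/2$ for all sites and hypotheses. For $K\ge2$ we have $(1-1/K)^K\ge1/4$. Algorithm 1 therefore gives
$$
E_i\ge\tfrac14(2Ku)^{-H}.\tag{9}
$$
Now $2Ku\le N^{-\delta}\le m^{-\delta^2}$, and $H\to\infty$ in probability. This proves the claim for Algorithm 1.

For Algorithm 2, we have $\delta^2L\le\lambda\le L$, $\lambda\sigma\to0$ and $Ku(e^\lambda-1)\le1$. By (8), $\log E_i\ge\delta^2LH-1-o_P(1)$, which suffices.

*(b)* Here $1\le\sqrt{Nu}\le\sigma\le4L^{3/2}\sqrt{Nu}$. Since $K\le\sqrt N$, we have $Ku\le\sqrt{Nu}\le\sigma$. Thus $Ku(e^\lambda-1)\le2Ku/\sigma\le2$. With probability tending to one, $H\ge Kp/2$. Then (8) gives
$$
\log E_i\ge\frac{L^{3/2}}8+Z_i-\frac52,
$$
which exceeds $2L$ with probability tending to one. ∎

### A.7 Proof of Theorem 3

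Let $g=dQ/dP$, and choose $t_u$ with $P(X>t_u)=u$. Then $R(u)=\int_0^ug(t_{u'})\,du'$. Since $g$ is nondecreasing, $R$ is concave and $g(t_u)\le R(u)/u$.

*Lower bounds.* Take $G=\{X\le t_{1/N}\}$ and $M=NR(1/N)$. Then
$$
q^K\ge1-K/K_{\rm dec},\qquad KM/N=K/K_{\rm dec}.
$$
Assumption 1 gives $k/m\to0$. Since $J\le sL^{c_0}$, Theorem 1 proves the lower bound in (a).

For (b), note that $K_{\rm agg}\le K_{\rm dec}$ and
$$
V=\int_{1/N}^1g(t_u)^2\,du\le\int_{1/N}^1\frac{R(u)^2}{u^2}\,du\le\frac{N\log N}{K_{\rm agg}^2}.
$$
Theorem 2 now gives the lower bound.

*Upper bounds.* With $t_0=t_u$, Assumption 2(iii) and concavity give $p_0\ge R(u/c_0)\ge R(u)/c_0$.

For (a), take $u=1/(NL^6)$. By concavity again, $Kp_0\ge K/(c_0L^6K_{\rm dec})\to\infty$. Proposition 2(a) applies.

For (b), let $u$ attain the minimum in $K_{\rm agg}$. Then $\sqrt{Nu}\le K_{\rm agg}\le N^{1/2-\delta}$, so $u\le N^{-2\delta}$. Also $Kp_0\ge L^c\sqrt{Nu}/c_0$. Proposition 2(b) applies. ∎

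### A.8 Proof of Proposition 3

We first record a property of e-BH at any level $\alpha\ge1/L$. If at least $k/L$ of the $e$-values are at least $mL^2/k$, then all of these are rejected. Hence
$$
\mathrm{AP}\ge\min_{i\in S}\mathbb P(E_i\ge mL^2/k)-1/L .\tag{10}
$$

The pooled score $K^{-1/2}\sum_jX_{ji}$ has unit variance, signal mean $\sqrt Ka$ and sensitivity $\Delta/\sqrt K$. The curator runs Algorithm 1 as a single site, with $Ks$ in place of $s$ and
$$
u=\frac k{mL^3},\qquad t=\sqrt{2\log(1/u)},\qquad \ell=\lceil Ks/L^5\rceil,\qquad w=\alpha=\frac1L .
$$
We have $\ell\ge kL^2$ and $\sigma^2\le16/L^3$. The estimates of Section A.6 therefore apply. With probability tending to one, every pooled score above $t+w$ receives the $e$-value $1/v\ge mL^3/(2k)$. Since $\log(m/k)\ge\delta^2L$, we have $t=\sqrt{2\log(m/k)}+o(1)$. The first claim follows from (10).

For the converse, put $T=\sqrt{2\log(m/k)}-1$ and $\Gamma=L$. With probability tending to one, the pooled score of a signal is at most $T$. On that event, the likelihood ratio of its $K$ blocks is at most $e^{T^2/2}$. By the second inequality in (3),
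$$
\operatorname{avg}\mathbb P_{S^\circ\cup\{i\}}(i\in\tilde S)\le o(1)+e^{T^2/2}\cdot2Lk/m\to0 .
$$
The first inequality in (3) completes the proof. ∎

### A.9 Proof of Theorem 4

Write $A=\sqrt{2\log N}$ and $y=\sqrt{2\log K}$. Then $A\ge\sqrt{2\delta L}$ and $a_{\rm dec}=A-y$. When $y>A/2$, we have $a_{\rm agg}^2=A^2/2-y^2$, so $a_{\rm dec}^2-a_{\rm agg}^2=(A-2y)^2/2$. Thus $a_{\rm agg}\le a_{\rm dec}$ in all cases.

*Lower bounds.* Take $G=\{X\le a+y\}$ and $M=\exp\{a(a+y)-a^2/2\}$. Then $q^K=\Phi(y)^K\to1$. In both parts $a+y\le A-\varepsilon$, so
$$
\frac{KM}N=\frac{e^{(a+y)^2/2}}N\le e^{-\varepsilon A/2}.
$$
This is smaller than any fixed negative power of $L$. Since $J=O(sL)$, Theorem 1 proves the lower bound in (a).

For (b), we must also show that $K^2V/N\to0$, where $V=e^{a^2}\Phi(y-a)$. There are three cases.

- If $a\ge y$, then $\Phi(y-a)\le e^{-(a-y)^2/2}$. Hence $K^2V\le e^{(a+y)^2/2}=KM$.
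- If $a<y\le A/2$, then $\log(K^2V)\le y^2+a^2\le y(y+a)\le A(A-\varepsilon)/2$. Hence $K^2V/N\le e^{-\varepsilon A/2}$.
- If $y>A/2$, then $K^2V/N\le e^{a^2-a_{\rm agg}^2}\le e^{-\varepsilon a_{\rm agg}}$, and $a_{\rm agg}^2\ge2\delta\log N\to\infty$.

Theorem 2 now applies.

*Upper bounds.* For (a), and for (b) with $K\le N^{1/4}$, take
$$
u=1/(NL^6),\qquad t_0=\sqrt{2\log(1/u)}=A+o(1).
$$
Then $Kp_0\ge K\Phi(-y+\varepsilon/2)\to\infty$ by Mills' ratio. Proposition 2(a) applies.

For (b) with $K>N^{1/4}$, take
$$
t_0=2a_{\rm agg},\qquad u=e^{-t_0^2/2}=K^4/N^2\in[1/N,N^{-4\delta}].
$$
Since $2\delta^2L\le a_{\rm agg}^2\le L$, Mills' ratio gives
$$
Kp_0\ge K\Phi(-a_{\rm agg}+\varepsilon/2)\ge L^3Ke^{-a_{\rm agg}^2/2}=L^3\sqrt{Nu}.
$$
Proposition 2(b) applies. ∎

### A.10 Proof of Theorem 5

Write $A=\sqrt{2\log N}$. For the lower bounds, fix $\varepsilon>0$ and take
$$
G=\{X\le A-\varepsilon\},\qquad M=e^{(A-\varepsilon)^2/2}.
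$$
Then $q\to\Phi(-b-\varepsilon)$ and $MJ/m\to0$.

*Lower bound in (a).* Theorem 1 gives $\liminf\mathrm{Risk}^*_{\rm dec}\ge\Phi(-b-\varepsilon)^K$. Let $\varepsilon\downarrow0$.

*Lower bound in (b).* Take $\Gamma=L$. Under the signal set $S^\circ\cup\{i\}$, condition on the set $C$ of sites at which the block of $i$ lies outside $G$. Its size has law $\mathrm{Bin}(K,1-q)$. We claim that for each $C$ with $|C|<\rho$, the average conditional probability of $\{i\in\tilde S\}$ tends to zero.

First replace $Q(\cdot\mid G)$ by $P$ at the sites outside $C$. In a one-round protocol, the messages are independent given the shared randomness. The transcript law therefore changes in total variation by at most $\sum_j\|\psi_{\{j\}}-\psi_\emptyset\|$. By (5) and Lemma 1, the average of this sum is at most $K\sqrt{2MJ/(qm)}\to0$.

Next consider the sites in $C$. The law $Q(\cdot\mid G^c)$ gives probability $1-o(1)$ to $\{X\le A+L^{1/4}\}$. On that set, its density with respect to $P$ is at most
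$$
\frac{e^{(A+L^{1/4})^2/2}}{1-q}=N^{1+o(1)} .
$$
By (3), the average probability in question is at most
$$
o(1)+N^{|C|+o(1)}\cdot2Lk/m=o(1)+N^{|C|-\rho+o(1)}\to0 .
$$
This proves the claim. The first inequality in (3) now gives
$$
\liminf\mathrm{Risk}\ge\mathbb P\{\mathrm{Bin}(K,\Phi(b+\varepsilon))<\rho\}.
$$
Let $\varepsilon\downarrow0$.

*Upper bound in (b).* Use (2) with $u=1/(NL^6)$ and $t_0=\sqrt{2\log(1/u)}$, and take $\alpha=1/L$. Since $K$ is fixed, $k\le mu$, so $t=t_0=A+o(1)$. The count $H$ of Section A.6 converges in law to $\mathrm{Bin}(K,\Phi(b))$.

Inequality (9) holds with probability tending to one, and its derivation did not use $Kp\to\infty$. It gives $E_i\ge N^H/4$, which exceeds $mL^2/k$ when $H>\rho$. Now apply (10).

*Upper bound in (a).* In the first round, the sites publish the bits $B_{ji}$ with the same tuning, but with $\sigma^2$ doubled. Let $\mathcal S$ be the set of hypotheses with at least one nonzero bit. In the second round, site $j$ publishes
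$$
Y_{ji}=X_{ji}+\sigma'Z'_{ji}\quad(i\in\mathcal S),\qquad \sigma'^2=2|\mathcal S|/s,
$$
with fresh standard normal noise. Each round is $(\mu/\sqrt2)$-GDP, so the transcript is $\mu$-GDP. Apply e-BH at level $1/L$ to
$$
E_i=\mathbf 1\{i\in\mathcal S\}\prod_{j=1}^K\exp\{AY_{ji}-A^2(1+\sigma'^2)/2\}.
$$
Given the data and the first round, the expectation of $E_i$ is at most $\prod_je^{AX_{ji}-A^2/2}$. Hence $E_i$ is an $e$-value.

By the estimates of Section A.6, with probability tending to one, $|\mathcal S|\le K\ell$ and every signal with $H\ge1$ belongs to $\mathcal S$. On that event $\sigma'^2=O(L^{-5})$, and a signal in $\mathcal S$ has
$$
\log E_i=KA^2/2+O_P(A)=(K+o_P(1))\log N .
$$
Since $K>\rho$, this exceeds $\log(mL^2/k)$ with probability tending to one. By (10), $\liminf\mathrm{AP}\ge1-\Phi(-b)^K$. ∎

### A.11 Proof of Corollary 1

The likelihood ratio of a column is $e^{aX-a^2/2}$, where $X$ is the column sum divided by $\sqrt n$. Also $J=n\mu^2/2=2L^2s$. The decentralized lower bounds in Sections A.9 and A.10 need only that $J/s$ is bounded by a power of $L$. They therefore hold unchanged.

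For the upper bounds, clip each entry to $[-L,L]$ before forming the score. The sensitivity is then at most $\Delta=2L/\sqrt n$.

A clipped null entry $\tilde Z$ is symmetric and no larger in absolute value than the original entry $Z$. Hence
$$
\mathbb Ee^{\lambda\tilde Z}=\mathbb E\cosh(\lambda\tilde Z)\le\mathbb E\cosh(\lambda Z)=e^{\lambda^2/2}.
$$
The clipped null scores thus satisfy $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ and $\mathbb P(X>t)\le e^{-t^2/2}$ for $t\ge0$. These are the only properties used for the validity of the $e$-values.

The probability that any entry is clipped is at most $2nmK\,\Phi(-L/2)\to0$, so the limiting power is unchanged.

Finally, $N=4L^2m/(n\mu^2)$. Replacing $N$ by $m/(n\mu^2)$ changes $\sqrt{2\log N}$ by $O(\log L/\sqrt L)=o(1)$ and leaves $\rho$ unchanged. ∎
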